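# Nonlinear Factor Models with Pure Variables and Nonexpansive Links: Identifiability, and the Minimax Rate for Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $X_j=f_j(Z)+E_j$, $1\le j\le p$, with an unknown number $K$ of dependent latent factors, unknown links $f_j$, and independent noise of unknown law. Each link is 1-Lipschitz for the supremum norm, and each factor is measured, up to sign and noise, by two variables at unknown positions. For linear links these are the conditions on the loading matrix in the LOVE model of Bing, Bunea, Ning and Wegkamp. Here the links need not be linear, sparse, additive or differentiable.

We prove that the model is identifiable up to a signed permutation of the factors, provided that $Z$ has finite variances, its support is the closure of a connected open set, and the noise has an exponential moment.

For Gaussian factors whose covariance spectrum is bounded away from zero and infinity, and for sub-Gaussian noise, $O(\log p)$ observations suffice to find $K$ in polynomial time. Under the same assumptions, the minimax squared $L^2$ error for the links is of order $1/\log(n/\log p)$ for every $K\le p/3$, once $p$ and $n/\log p$ exceed constants. Links that depend on more factors than there are observations can thus be estimated at the same rate as links of one factor. The same rate is the threshold for recovering the overlapping clusters. The link estimator runs in polynomial time at any fixed accuracy, and in quasi-polynomial time at the minimax rate.

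## 1. Introduction

We observe $n$ independent copies of a vector $X\in\mathbb R^p$ that satisfies
$$X_j=f_j(Z)+E_j,\qquad j\in[p].\tag{1.1}$$
The factor vector $Z\in\mathbb R^K$ is latent, and $Z,E_1,\dots,E_p$ are independent. All of $Z$, $f_j(Z)$ and $E_j$ are centered. The integer $K$, the links $f_j$ and the noise laws are unknown, and both $K$ and $p$ may exceed $n$. The model defines overlapping clusters of variables,
$$G_a:=\{j:\ f_j(Z)\text{ is not a.s. a function of }(Z_b)_{b\ne a}\},\qquad a\in[K].$$

Bing, Bunea, Ning and Wegkamp (2020) treat linear links $f_j(z)=A_{j\cdot}^Tz$. They require $\|A_{j\cdot}\|_1\le1$, two pure variables per factor, and the separation condition $C_{aa}\wedge C_{bb}>|C_{ab}|$, $a\neq b$, on $C=\mathrm{Cov}(Z)$. Their LOVE procedure recovers $K$ from a sample of size proportional to $\log p$.

In their work the $\ell_1$ bound serves to fix a scale. It also says that the link is 1-Lipschitz for the supremum norm, a statement that does not involve linearity. We keep their two structural conditions in this form.

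- **(i)** Every link is *nonexpansive*: $|f_j(z)-f_j(z')|\le\|z-z'\|_\infty$ on $\mathbb R^K$.
- **(ii)** Every $a\in[K]$ has at least two *pure variables*, that is, indices $j$ with $f_j(z)=\pm z_a$.

Condition (i) is equivalent to $f_j$ being Lipschitz with $\|\nabla f_j\|_1\le1$ almost everywhere. It allows maxima, minima and medians of any number of factors. It also allows feed-forward networks of any depth and width whose activations are 1-Lipschitz and whose units have incoming weights of $\ell_1$ norm at most one.

Two difficulties arise. First, $\mathrm{Cov}(X)$ no longer determines $K$. Take one standard normal factor, two pure variables, and two variables with link $|z|-\mathbb E|Z|$. The covariance matrix is that of a linear two-factor model satisfying all the conditions of LOVE. Second, each link is a nonparametric function of $K$ unobserved arguments, so one expects its estimation to need a sample exponential in $K$.

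We resolve both difficulties. For identifiability we add the following condition.

- **(iii)** $\mathbb E\|Z\|_2^2<\infty$, and the support of $Z$ is the closure of a connected open set. Each $E_j$ has a finite moment generating function near zero.

For estimation we strengthen it, using a known constant $L\ge2$.

- **(iv)** $Z\sim N(0,C)$ for an unknown $C$ with $L^{-1}I\preceq C\preceq LI$, and $\mathbb Ee^{tE_j}\le e^{Lt^2/2}$ for all $j$ and $t$.

### 1.1. Our contributions

**1. Identifiability.** Under (i)–(iii), the law of $X$ determines $K$, the law of $Z$, the links and the noise laws, up to a signed permutation of the factors (Theorem 1). No separation condition on $C$ is needed.

**2. Recovery of the factors.** Under (i), (ii) and (iv), a polynomial-time procedure finds $K$ and a nearly pure pair for every factor from $O(\log p)$ observations. It estimates the average loadings $\mathbb E\nabla f_j(Z)$ at the entrywise rate that LOVE attains for linear links (Theorem 2).

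**3. The minimax rate.** Under the same conditions, and for $p\ge48\vee3K$ and large $n/\log p$, the minimax rate for the links is $1/\log(n/\log p)$ (Theorems 4 and 5). Equivalently, $L^2$ accuracy $\varepsilon$ costs $e^{\Theta(1/\varepsilon^2)}\log p$ observations, whatever the value of $K$. Theorem 6 gives the matching threshold for cluster recovery.

**4. An approximation theorem.** Under the Gaussian law in (iv), every nonexpansive function is within $\varepsilon$ of a combination of $e^{O(1/\varepsilon^2)}$ Wick monomials. Each has degree $O(1/\varepsilon^2)$ and involves $O(1/\varepsilon)$ variables (Theorem 3). All three orders are optimal.

| | LOVE | This work |
|---|---|---|
| Links | linear and nonexpansive | nonexpansive |
| Noise | uncorrelated | independent |
| Separation condition on $C$ | required | not required |
| Factors, for rates | sub-Gaussian | Gaussian, bounded spectrum |
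| Sample size for $K$ | $O(\log p)$ | $O(\log p)$ |
| Nonlinear links | not covered | matching upper and lower bounds |

Section 4.4 discusses related work. The proofs are in the Appendix.

### 1.2. Notation

The letter $c$ denotes positive constants that depend only on $L$ and may change between occurrences. We write $\widehat{\mathbb E}$ for the sample mean, $\widehat\Sigma=\widehat{\mathbb E}XX^T$, and
$$\delta:=\sqrt{\log(p\vee n)/n}.$$
For small $\delta$, $\log(1/\delta)$ is of the same order as $\log(n/\log p)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\infty,1}$ is the largest $\ell_1$ norm of a row.

We identify a function $F$ with the variable $F(Z)$ and write $\|F\|$ for its $L^2$ norm. The class of centered nonexpansive functions is $\mathcal F$.

A multi-index $\alpha$ has degree $|\alpha|=\sum_a\alpha_a$ and $\|\alpha\|_0$ nonzero entries. The Wick monomials for $C$ are defined by
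$$\exp\big(\omega^Tz-\omega^TC\omega/2\big)=\sum_\alpha\frac{\omega^\alpha}{\alpha!}\,{:}z^\alpha{:}=\sum_{k\ge0}\frac{{:}(\omega^Tz)^k{:}}{k!}.\tag{1.2}$$
We set $H_\alpha={:}z^\alpha{:}/\prod_a\alpha_a^{\alpha_a/2}$, with $0^0=1$, and $\theta_\alpha(F)=\mathbb E[FH_\alpha]$.

## 2. Identifiability

Conditions (i) and (ii) make $z\mapsto(f_j(z))_j$ an isometry for the supremum norm. The linear isometries of that norm are the signed permutations, and they are the only ambiguity in the model.

**Theorem 1.** *Let $(K,Z,f,E)$ and $(K',Z',f',E')$ satisfy (i)–(iii) and give the same law of $X$. Then $K=K'$, and there is a signed permutation matrix $P$ such that $Z'$ has the law of $PZ$ and $f_j'(Pz)=f_j(z)$ on the support of $Z$, for all $j$. The noise laws coincide, and so do the clusters up to their labels.*

**Remark 1.** The constant 1 in (i) cannot be increased. Let the signals be $Z_1$, $Z_2$ and $Z_2+\varepsilon Z_1$, each occurring twice. Both $(Z_1,Z_2)$ and $(Z_1,Z_2+\varepsilon Z_1)$ are then factor vectors satisfying (ii) with $(1+\varepsilon)$-Lipschitz links, and their clusters differ.

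## 3. Estimation

The procedure uses constants $d_0,\zeta,c_1,c_2,c_3$, which depend only on $L$ and are fixed in the proofs. It also uses an integer $d$, which sets the accuracy, with
$$d_0\le d\le c_1\log(1/\delta).\tag{3.1}$$

### 3.1. Estimation of Wick coefficients from proxies

Suppose that each factor $a$ in a set $S$ has a proxy $U_a$. Each proxy is an observed variable, possibly with its sign changed. We estimate $\theta_\alpha(f_j)$ for $\alpha$ supported in $S$ and $X_j$ not among the proxies.

Let $1\le k=|\alpha|\le d$, and list the indices of $\alpha$ with multiplicity as $a_1,\dots,a_k$. For $\sigma\in\{\pm1\}^k$ put $\omega_{\alpha,\sigma}=\sum_l\sigma_l\alpha_{a_l}^{-1/2}e_{a_l}$. Then $\|\omega_{\alpha,\sigma}\|_2^2\le d$ and $\|\omega_{\alpha,\sigma}\|_1\le d$. Polarization gives
$$H_\alpha(z)=2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\,\frac{{:}(\omega_{\alpha,\sigma}^Tz)^k{:}}{k!}.\tag{3.2}$$

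For each such $\omega$, choose real numbers $\widehat u_l(\omega)$, $1\le l\le\lceil\log(1/\delta)\rceil$, that minimize
$$\max_{t\in\delta\mathbb Z\cap[-1,1]}\Big|\widehat{\mathbb E}\big[X_je^{\mathrm it\omega^TU}\big]-\widehat{\mathbb E}\big[e^{\mathrm it\omega^TU}\big]\sum_l\widehat u_l(\mathrm it)^l\Big|\tag{3.3}$$
subject to $|\widehat u_l|\le16^{-l}e^{130Ld}$. Set
$$\widehat\theta_\alpha^{\,j}=2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\,\widehat u_k(\omega_{\alpha,\sigma}).$$
The characteristic function of the proxy noise multiplies both population terms in (3.3). It need not be known, and it may have zeros.

### 3.2. Estimation of $K$ and of the pure variables

We select one pair of proxies $(U_a,U_a')$ at a time, and write $\bar U_a=(U_a+U_a')/2$.

**Algorithm 1.** Start with $S=\varnothing$ and repeat the following steps.

1. Form the $S\times S$ matrix with off-diagonal entries $\widehat{\mathbb E}[\bar U_a\bar U_b]$ and diagonal entries $\widehat{\mathbb E}[U_aU_a']$. Let $\widehat C$ be a positive semidefinite matrix closest to it in $\|\cdot\|_\infty$.
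2. Call an unused index $j$ *eligible* if $|\widehat\theta_\alpha^{\,j}|\le\zeta$ for all $\alpha$ supported in $S$ with $2\le|\alpha|\le d_0$.
3. For distinct eligible $i,j$ and $s=\pm1$, compute
$$\widehat R(i,j,s)=\min_{\|\beta\|_1\le1}\Big\{s\widehat\Sigma_{ij}-\sum_{a\in S}\beta_a\widehat{\mathbb E}\big[(X_i+sX_j)\bar U_a\big]+\beta^T\widehat C\beta+\frac{\|\beta\|_2^2}{2L}\Big\}.$$
4. If no triple has $\widehat R>3/(4L)$, stop and return $\widehat K=|S|$, the pairs and $\widehat C$. Otherwise take a maximizing triple, add a new label $a$ to $S$, and set $(U_a,U_a')=(X_i,sX_j)$.

Step 2 discards variables that depend nonlinearly on the factors already found. Step 3 looks for the pair whose common signal is least explained by those factors.

From now on, when we treat a variable $X_j$ that equals $\pm U_a$, we use $U_a'$ as the proxy for factor $a$.

### 3.3. Estimation of the loadings and the links

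Define the average loading matrix by $A_{j\cdot}=\mathbb E\nabla f_j(Z)$. We estimate it by the Dantzig-type program of Bing et al. (2020):
$$\widehat A_{j\cdot}\in\arg\min\big\{\|\beta\|_1:\ \|\widehat C\beta-\widehat{\mathbb E}[X_jU]\|_\infty\le c_2\delta\big\}.$$

For the links, let $\mathcal A=\{\alpha:1\le|\alpha|\le d,\ \|\alpha\|_0\le\sqrt d\}$. Define $\widehat H_\alpha$ as $H_\alpha$ with $\widehat C$ in place of $C$. Let $\widehat\Psi$ be the Gram matrix of $(\widehat H_\alpha)_{\alpha\in\mathcal A}$ under $N(0,\widehat C)$. Solve the convex program
$$\widehat m_j=\min\big\{b^T\widehat\Psi b-2b^T\widehat\theta^{\,j}:\ b\in\mathbb R^{\mathcal A},\ \|b\|_1\le(eL)^d\big\},\tag{3.4}$$
and set $\widehat f_j=\sum_\alpha\widehat b_\alpha\widehat H_\alpha$ for a minimizer $\widehat b$.

### 3.4. Estimation of the overlapping groups

Let $\widehat m_{ja}$ be the value of (3.4) under the extra constraint that $b_\alpha=0$ whenever $\alpha_a>0$. Set
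$$\widehat G_a=\{j:\ \widehat m_{ja}-\widehat m_j>c_3/d\}.$$

All programs above are convex, and solving them to accuracy $\delta$ suffices. Algorithm 1 has at most $p$ rounds, each using at most $p^{d_0}$ multi-indices per variable, and $2^d\le n$. It therefore runs in polynomial time, with an exponent depending on $L$.

Since $|\mathcal A|\le2^d(\widehat K+1)^{\sqrt d}$, the remaining steps take time polynomial in $n$, $p$ and $\widehat K^{\sqrt d}$. This is polynomial for fixed $d$. At the largest $d$ in (3.1) it is $n^{O(1)}p^{O(\sqrt{\log n})}$.

## 4. Statistical guarantees

Throughout this section we assume (i), (ii), (iv) and (3.1), and that $\delta\le\delta_0$ for a small constant $\delta_0=\delta_0(L)$. The last requirement holds once $n$ exceeds a constant multiple of $\log p$.

All statements about the estimators of Section 3 hold on one event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-(p\vee n)^{-1}$, after one signed permutation of the factors.

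### 4.1. Statistical guarantees for $\widehat K$, the pairs and $\widehat A$

**Theorem 2.** *On $\mathcal E$:*

*(a) $\widehat K=K$.*

*(b) If $F$ is the link of $U_a$ or of $U_a'$, then $\mathbb E\partial_aF\ge1-c\delta$ and $\|F-Z_a\|^2\le\delta$. Moreover, $\|\widehat C-C\|_\infty\le c\delta$.*

*(c) For every $j$,*
$$\|\widehat A_{j\cdot}-A_{j\cdot}\|_\infty\le c\|C^{-1}\|_{\infty,1}\,\delta,\qquad\|\widehat A_{j\cdot}-A_{j\cdot}\|_2\le c\|A_{j\cdot}\|_0^{1/2}\,\delta.$$

No gap between pure and non-pure variables is assumed. Non-pure variables may also share a link.

### 4.2. Statistical guarantees for the links

The absence of $K$ from the rate comes from the following result.

**Theorem 3.** *Let $Z\sim N(0,C)$ with $L^{-1}I\preceq C\preceq LI$. For every $F\in\mathcal F$ and every $d\ge1$, there is a set $\mathcal B$ of at most $e^d$ multi-indices, each with $|\alpha|\le d$ and $\|\alpha\|_0\le\sqrt d$, such that*
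$$\min_b\Big\|F-\sum_{\alpha\in\mathcal B}b_\alpha H_\alpha\Big\|^2\le\frac cd.$$

**Remark 2.** The three bounds are of optimal order, already for $C=I$.

- *Degree.* The function $\lambda^{-1}\sin(\lambda z_1)$ has squared Hermite coefficients $\lambda^{-2}e^{-\lambda^2}\lambda^{2k}/k!$ for odd $k$. With $\lambda^2=4d$, a mass of order $1/d$ lies above degree $d$.
- *Variables per monomial.* Let $m=\lfloor\sqrt d\rfloor+1$. The nonexpansive function $\min_{a\le m}|z_a|\prod_{a\le m}\mathrm{sign}(z_a)$ has variance of order $1/d$. It is orthogonal to every function of fewer than $m$ variables.
- *Number of monomials.* Let $m=2\lceil\sqrt d\,e^d\rceil$. The variance of $\max_{a\le m}Z_a$ is of order $1/\log m$, hence of order $1/d$. By symmetry and the Hoeffding decomposition, $m/2$ variables explain at most half of it.

We measure the error of an estimator by
$$\mathcal L(\widehat f,f)=\min_P\max_{j\in[p]}\mathbb E_Z\big(\widehat f_j(PZ)-f_j(Z)\big)^2,$$
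where $P$ ranges over signed permutations. The loss is infinite if $\widehat K\ne K$.

**Theorem 4.** *On $\mathcal E$, $\mathcal L(\widehat f,f)\le c/d$. In particular, $d=\lfloor c_1\log(1/\delta)\rfloor$ gives*
$$\mathcal L(\widehat f,f)\le\frac{c}{\log(1/\delta)}.$$

Let $\mathcal M_K$ be the set of models with $K$ factors that satisfy (i), (ii) and (iv).

**Theorem 5.** *There is an absolute constant $c_4>0$ such that, for all $K\ge1$ and $p\ge48\vee3K$,*
$$\inf_{\widetilde f}\ \sup_{\mathcal M_K}\ \mathbb P\Big\{\mathcal L(\widetilde f,f)\ge\frac{c_4}{\log(1/\delta)}\Big\}\ge\frac12.$$
*The infimum is over all estimators, including those that are given $K$, $C$ and the pure variables.*

### 4.3. Statistical guarantees for the clusters

We measure the strength of membership by $v_{ja}=\mathbb E\,\mathrm{Var}\big(f_j(Z)\mid(Z_b)_{b\ne a}\big)$, so that $G_a=\{j:v_{ja}>0\}$.

**Theorem 6.** *(a) On $\mathcal E$, for every $a\in[K]$,*
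$$\{j:\ v_{ja}>2c_3/d\}\subseteq\widehat G_a\subseteq G_a.$$

*(b) Let $p\ge48\vee3K$, and replace $2c_3/d$ by $c_4/\log(1/\delta)$. For every estimator of the clusters there is a model in $\mathcal M_K$ under which, with probability at least $1/2$, no labeling satisfies these inclusions.*

**Remark 3.** If $f_j$ is increasing or decreasing in each coordinate, then $j\in G_a$ exactly when $A_{ja}\ne0$. Thresholding $\widehat A$ then detects such memberships, with their signs, once $|A_{ja}|$ exceeds a multiple of $\|C^{-1}\|_{\infty,1}\delta$.

### 4.4. Discussion and related work

To our knowledge, no minimax rate was known for an identifiable factor model whose nonparametric links may each depend on all of a growing number of factors.

The closest work is that of Moran, Sridhar, Wang and Blei (2022), who carry the pure variable idea to sparse neural decoders. Their anchor pairs may share a nonlinear link, which (ii) does not cover. They locate the anchors from the covariance matrix, under the separation condition and a dominance condition on the decoder, and they prove identifiability without rates. Moran and Krishnan (2026) also identify anchors from second moments. The example in the Introduction shows that second moments cannot suffice here.

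Kim and Zhou (2026) recover the number of factors and the dependence pattern from pairwise dependence measures. Xu et al. (2023) and Zheng et al. (2025) give other identifiable nonparametric factor models. Feng (2023) estimates nonlinear common components with few factors. Horan, Richardson and Weiss (2021) obtain identifiability from Euclidean isometry together with independent factors.

Once the pairs are known, the problem is one of regression with errors in variables. Identification from two measurements goes back to Kotlarski (1967); see Schennach (2004) for regression. Logarithmic rates already occur with one covariate and Gaussian errors (Fan and Truong, 1993). Analytic continuation from low frequencies was used by Meister (2007) and by Gassiat, Le Corff and Lehéricy (2022). These works keep the dimension fixed.

Austin (2016), building on Friedgut (1998), showed that nonexpansive functions on suitable product spaces are close to functions of boundedly many coordinates. Cordero-Erausquin and Ledoux (2012) give related variance inequalities. Lemma 7 and the first step of Lemma 9 use their hypercontractive arguments. Such results do not yield Theorem 4: a polynomial of degree $d$ in $e^{O(d)}$ coordinates can have $e^{O(d^2)}$ terms, which would lose a square root in the rate.

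Step 2 of the proof of Theorem 3 combines Friedgut's argument with a symmetrization in the spirit of Bourgain (1999). For regression with observed covariates, see Eskenazis and Ivanisvili (2022), Bizeul and Klartag (2025) and Biau (2026). The greedy selection in Algorithm 1 descends from successive projection (Gillis and Vavasis, 2014) and from the Schur complement rule of Bing, Bunea and Wegkamp (2023).

Our rates are proved only for Gaussian factors. Sub-Gaussian tails alone cannot replace this assumption, because on $\{\pm1\}^K$ every function bounded by one is nonexpansive. The constant $d_0$ grows quickly with $L$, so the procedure is not proposed as a practical implementation.

## Appendix

### A.1. Proof of the result from Section 2

**Proof of Theorem 1.** Call $i\ne j$ *twins* if $\mathrm{Cov}(X_i,X_j)\ne0$ and
$$\mathbb E[X_i-sX_j\mid X_l,\ l\ne i,j]=0,$$
where $s$ is the sign of that covariance. We claim that $i,j$ are twins exactly when $f_i(Z)=\pm f_j(Z)$ a.s. and this variable is not a.s. zero.

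The latter property clearly makes $i,j$ twins. For the converse, there is nothing to prove if $i$ and $j$ are pure for the same factor. Otherwise every factor $a$ has a pure variable outside $\{i,j\}$. Let $\varphi_a$ be the characteristic function of its sign-corrected noise. The twin relation gives
$$\mathbb E\big[(f_i-sf_j)(Z)e^{\mathrm i\omega^TZ}\big]\prod_a\varphi_a(\omega_a)=0\qquad\text{for all }\omega.$$
Each $\varphi_a$ is analytic in a strip, so the product is nonzero on a dense set. Hence $f_i(Z)=sf_j(Z)$ a.s., which proves the claim.

The set $\mathcal T$ of indices that have a twin depends only on the law of $X$. It contains the pure variables of both representations. For twins $i,j$, let $\psi$ be the characteristic function of $f_i(Z)$. Near zero,
$$\frac{\mathbb E[sX_je^{\mathrm itX_i}]}{\mathbb Ee^{\mathrm itX_i}}=-\mathrm i\,\frac{\psi'(t)}{\psi(t)}.$$
This determines $\psi$, and then the characteristic function of $E_i$, near zero. By analyticity it determines the law of $E_i$. Dividing characteristic functions on a dense set, we see that $f_{\mathcal T}(Z)$ and $f'_{\mathcal T}(Z')$ have the same law.

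By (i) and (ii), $f_{\mathcal T}$ and $f_{\mathcal T}'$ are isometries for the supremum norm, so they map closed sets to closed sets. Therefore $\Phi=(f_{\mathcal T}')^{-1}\circ f_{\mathcal T}$ is an isometry from the support of $Z$ onto the support of $Z'$, and $\Phi(Z)$ has the law of $Z'$. Comparing Hausdorff dimensions gives $K=K'$.

By invariance of domain, $\Phi$ maps the connected open set in (iii) onto an open set. A theorem of Mankiewicz (1972) states that an isometry from a connected open subset of a real normed space onto an open subset of another extends to an affine isometry of the spaces. A linear isometry permutes the facets of the unit cube, so it is a signed permutation $P$. Since $Z$ and $Z'$ are centered, $\Phi=P$. We may now assume $P=I$.

Choose one sign-corrected pure variable $U_a$ per factor. It has the same link and noise law in both representations. For $j\notin\mathcal T$,
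$$\mathbb E[X_je^{\mathrm i\omega^TU}]=\mathbb E[f_j(Z)e^{\mathrm i\omega^TZ}]\prod_a\varphi_a(\omega_a),$$
and the same identity holds with $f_j'$. So $f_j=f_j'$ a.s., and by continuity on the support. Finally, the characteristic functions of $E_j$ and $E_j'$ agree near zero, hence everywhere. ∎

### A.2. Proofs of the results from Section 4.1

We use standard facts on Gaussian spaces (Janson, 1997; Ledoux, 2001). Let $F_k$ be the projection of $F$ on the span of the Wick monomials of degree $k$. Let
$$T_tF(z)=\mathbb EF\big(tz+\sqrt{1-t^2}\,Z\big)=\sum_kt^kF_k(z).$$

- **(G1)** For Lipschitz $F,G$, we have $\sum_kk\|F_k\|^2=\mathbb E[\nabla F^TC\nabla F]$ and $\mathrm{Cov}(F,G)=\int_0^1\mathbb E[\nabla F^TC\,T_t\nabla G]\,dt$. In particular, $\mathrm{Cov}(Z,F)=C\,\mathbb E\nabla F$.
- **(G2)** $\|T_tu\|_{L^2}\le\|u\|_{L^{1+t^2}}$.
- **(G3)** A Lipschitz function $u$ of a standard normal vector satisfies $\mathbb E[u^2\log(u^2/\mathbb Eu^2)]\le2\mathbb E\|\nabla u\|_2^2$. It is sub-Gaussian about its mean, with variance parameter its squared Lipschitz constant.
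- **(G4)** The conditional expectation of a Wick product, given jointly Gaussian variables, is the Wick product of the conditional expectations. Also, $\mathbb E[{:}(\omega^TZ)^k{:}\ {:}(\omega'^TZ)^l{:}]=1\{k=l\}\,k!\,(\omega^TC\omega')^k$.

Thus every $F\in\mathcal F$ satisfies $\sum_kk\|F_k\|^2\le L$ and is sub-Gaussian with parameter $L$.

The Gram matrix of ${:}Z^\alpha{:}/\sqrt{\alpha!}$, $|\alpha|=k$, represents $C^{\otimes k}$ on symmetric tensors in an orthonormal basis. Since $m!\ge(m/e)^m$, it follows that
$$\Big\|\sum_{|\alpha|\le k}b_\alpha H_\alpha\Big\|^2\ge(eL)^{-k}\|b\|_2^2.\tag{A.1}$$

We now define $\mathcal E$. On it, $\|\widehat\Sigma-\mathrm{Cov}(X)\|_\infty\le c\delta$. In addition, both sample means in (3.3) are within $c\sqrt d\,\delta$ of their expectations, for every $j$, every grid point, every $\omega_{\alpha,\sigma}$ and every fixed choice of proxies.

The variable $\omega^TU$ is determined by a list of at most $d$ signed indices, so it has at most $(2p+1)^d$ possible forms. The Bernstein and Hoeffding inequalities and a union bound give $\mathbb P(\mathcal E)\ge1-(p\vee n)^{-1}$. Because the bounds are uniform, they apply to proxies chosen from the data.

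**Lemma 7.** *Let $F,G\in\mathcal F$ and $\mathbb E\partial_aF\ge1-\eta$, where $0<\eta<1$. Then*
$$|\mathrm{Cov}(F-Z_a,G)|\le2L\eta,\qquad\|F-Z_a\|^2\le\frac{8L\eta}{\log(1/\eta)}.$$

*Proof.* Put $u=\|\nabla F-e_a\|_1$. By (i), $u\le2$ and $u\le2(1-\partial_aF)$. Hence $\mathbb Eu\le2\eta$, and (G1) gives the first bound. By (G1) and (G2),
$$\|F-Z_a\|^2\le L\int_0^1\mathbb E[u\,T_tu]\,dt\le L\int_0^1\|u\|_{L^{1+t}}^2\,dt\le4L\int_0^1\eta^{2/(1+t)}\,dt.$$
The second bound follows from $2/(1+t)\ge1+(1-t)/2$. ∎

**Lemma 8.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let $d\le\log(1/\delta)$. Suppose that the proxies come from distinct variables other than $X_j$, and that the link of each $U_a$ is within $\sqrt\delta$ of $Z_a$ in $L^2$. Then, on $\mathcal E$,*
$$|\widehat\theta_\alpha^{\,j}-\theta_\alpha(f_j)|\le e^{cd}\delta^\gamma$$
*for all $\alpha$ supported in $S$ with $1\le|\alpha|\le d$.*

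*Proof.* Fix $\omega=\omega_{\alpha,\sigma}$. Let $U_a^\circ$ be $Z_a$ plus the noise of $U_a$. Define
$$v(t)=\mathbb Ee^{\mathrm it\omega^TU^\circ},\qquad u(t)=\sum_{l\ge1}u_l(\mathrm it)^l,\qquad u_l=\frac{\mathbb E[f_j\,{:}(\omega^TZ)^l{:}]}{l!}.$$
By independence and (1.2), $\mathbb E[X_je^{\mathrm it\omega^TU^\circ}]=u(t)v(t)$. We also have
$$|u_l|\le\sqrt{L\,(Ld)^l/l!}\le16^{-l}e^{130Ld},\qquad|v(t)|\le e^{Ld|t|^2}\quad(t\in\mathbb C).$$

The $L^2$ distance between $\omega^TU$ and $\omega^TU^\circ$ is at most $d\sqrt\delta$. So the two sample means in (3.3) are within $cd\sqrt\delta$ of $uv$ and of $v$. The truncation of $u$ is feasible in (3.3) and has objective at most $e^{cd}\sqrt\delta$.

Put $w(t)=\sum_l\widehat u_l(\mathrm it)^l-u(t)$. Then $|wv|\le e^{cd}\sqrt\delta$ on the grid. Both $|w|$ and $|v|$ are at most $e^M$ on $\{|t|\le8\}$, with $M=cd$. Cauchy's estimate for the derivative extends the bound on $|wv|$ from the grid to $[-1,1]$.

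In the disc $\{|t|<8\}$ slit along $[-1,1]$, the harmonic measure of the slit is at least an absolute constant $2\gamma>0$ on the circle $|t|=2$. Since $\log|wv|$ is subharmonic,
$$\log|wv|\le cd+\gamma\log\delta\qquad\text{on }|t|=2.$$
On this circle $M-\log|v|$ is nonnegative. Its mean is at most $M$, because $v(0)=1$. The Poisson kernel of the circle is at most 3 at points with $|t|\le1$. We apply the Poisson inequality to
$$\log|w|=\log|wv|-M+(M-\log|v|)$$
and obtain $\log|w(t)|\le cd+\gamma\log\delta+2M$ for $|t|\le1$. Cauchy's formula gives $|\widehat u_k-u_k|\le e^{cd}\delta^\gamma$, and (3.2) completes the proof. ∎

Let $N$ be an independent standard normal vector and $\widetilde Z=Z+N/\sqrt{2L}$. For $S\subseteq[K]$ define
$$R(F)=\min\big\{\mathbb E(F-\beta^T\widetilde Z_S)^2:\|\beta\|_1\le1\big\},\qquad\rho=\max_{a\in[K]}R(Z_a).$$
Then $R(Z_a)\le1/(2L)$ for $a\in S$, and $R(Z_a)\ge1/L$ for $a\notin S$. Also,
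$$\mathrm{Cov}(Z\mid\widetilde Z)=(C^{-1}+2LI)^{-1}\succeq I/(3L),\tag{A.2}$$
so $\rho\ge1/(3L)$.

**Lemma 9.** *For every $\eta\in(0,1)$ there are $d_0$ and $\zeta>0$, depending only on $\eta$ and $L$, with the following property. Let $F\in\mathcal F$ satisfy $R(F)\ge\rho-\zeta$. Suppose that $|\theta_\alpha(F)|\le2\zeta$ for all $\alpha$ supported in $S$ with $2\le|\alpha|\le d_0$. Then $\|\mathbb E\nabla F\|_\infty\ge1-\eta$.*

*Proof.* Fix $\varepsilon\in(0,1)$. The constants $c$ below do not depend on it.

*Step 1: few coordinates matter.* Put $t=1-\varepsilon^2$ and write $F'=T_tF=b^TZ+g$, where $b=t\,\mathbb E\nabla F$ and $g$ has only components of degree at least two. Then $F'\in\mathcal F$, and $\|F-F'\|^2\le L\varepsilon^2$ by (G1).

Let $\mathcal H=\{a:\mathbb E|\partial_aF|>\tau\}$, so that $|\mathcal H|\le1/\tau$. By (G2) and $|\partial_aF|\le1$,
$$\sum_{a\notin\mathcal H}\|\partial_aF'\|^2\le\sum_{a\notin\mathcal H}\big(\mathbb E|\partial_aF|\big)^{2/(1+t^2)}\le\tau^{(1-t^2)/(1+t^2)}=\varepsilon^2,\tag{A.3}$$
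where the last equality defines $\tau$.

*Step 2: few regressors matter.* For $a\in\mathcal H$, write a minimizer for $R(Z_a)$ as the mean of a random vector with values in $\{0\}\cup\{\pm e_l:l\in S\}$. Averaging $\lceil1/\varepsilon\rceil$ independent copies raises the expected objective by at most $c\varepsilon$; this is Maurey's argument. So there is $\beta_a$ in the $\ell_1$ ball, with at most $\lceil1/\varepsilon\rceil$ nonzero entries, such that $\xi_a=Z_a-\beta_a^T\widetilde Z_S$ has variance at most $\rho+c\varepsilon$.

Let $S_0\subseteq S$ be the union of the supports, so that $|S_0|\le2/(\tau\varepsilon)$. Put $V=\mathrm{Cov}(\xi_{\mathcal H})$ and $D=\mathrm{Cov}(Z\mid\widetilde Z_{S_0})$. By (A.2), $V\succeq D_{\mathcal H\mathcal H}\succeq I/(3L)$. The entries of the positive semidefinite matrix $V-I/(3L)$ are bounded by its largest diagonal entry. Therefore
$$x^TVx\le\rho+c\varepsilon-\frac{1-\|x\|_2^2}{3L}\qquad\text{for }\|x\|_1\le1.\tag{A.4}$$

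Conditioning on $Z_{S_0}$ preserves degrees. By (G1), (A.1) and the hypothesis,
$$\|\mathbb E[g\mid\widetilde Z_{S_0}]\|^2\le\|\mathbb E[g\mid Z_{S_0}]\|^2\le\frac L{d_0}+4\zeta^2\big(eL(|S_0|+1)\big)^{d_0}.$$
Choose $d_0$, and then $\zeta\le\varepsilon$, so that this is at most $\varepsilon$.

*Step 3: a strict Poincaré inequality.* Choose linear coordinates in which $C=I$ and $D=\mathrm{diag}(q_l)$. By (A.2), $q\le q_l\le1$ with $q=1/(3L^2)$. By (G4), conditioning on $\widetilde Z_{S_0}$ sends the orthonormal Hermite polynomials to orthogonal functions with squared norms $\prod_l(1-q_l)^{\alpha_l}$. For $|\alpha|\ge2$,
$$1-\prod_l(1-q_l)^{\alpha_l}\le\sum_l\alpha_lq_l-q^2.$$
Summing over the expansion of $g$ gives
$$(1+q^2)\|g\|^2\le\|\mathbb E[g\mid\widetilde Z_{S_0}]\|^2+\mathbb E[\nabla g^TD\nabla g].$$
In the original coordinates, Step 2 and (A.3) now yield
$$(1+q^2)\|g\|^2\le\mathbb E[\nabla_{\mathcal H}g^TV\nabla_{\mathcal H}g]+c\varepsilon.\tag{A.5}$$

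*Step 4: conclusion.* Use $\beta=\sum_{a\in\mathcal H}b_a\beta_a$ in $R(F')$. The variable $g$ is orthogonal to linear functions of $(Z,N)$, and $\|b_{\mathcal H^c}\|_2\le\varepsilon$ by (A.3). Hence
$$\rho-\varepsilon\le R(F)\le b_{\mathcal H}^TVb_{\mathcal H}+\|g\|^2+c\varepsilon.\tag{A.6}$$
Since $\mathbb E\nabla g=0$, (A.5) and (A.4) bound the right side by
$$\mathbb E[\nabla_{\mathcal H}F'^TV\nabla_{\mathcal H}F']-q^2\|g\|^2+c\varepsilon\le\rho-q^2\|g\|^2+c\varepsilon.$$
So $\|g\|^2\le c\varepsilon$. Then (A.6) and (A.4) give $\|b\|_2^2\ge1-c\varepsilon$. Finally, $\|\mathbb E\nabla F\|_\infty\ge\|b\|_\infty\ge\|b\|_2^2$, and we take $\varepsilon$ small enough. ∎

**Proof of Theorem 2.** Take $d_0$ and $\zeta$ from Lemma 9 with $\eta_1=e^{-128L^2}$. Take $c_1\le1$ so small that the bound of Lemma 8 is at most $\delta^{\gamma/2}$. This is at most $\zeta$ for small $\delta_0$.

We argue by induction on the rounds. Suppose that, after relabeling and sign changes, $S\subseteq[K]$ and both links of every selected pair $a$ are within $\sqrt\delta$ of $Z_a$. Let $Y_a$ be the link of $\bar U_a$. Define $R^Y$ and $\rho^Y$ like $R$ and $\rho$, with $\widetilde Y=Y+N_S/\sqrt{2L}$ in place of $\widetilde Z_S$. Then $|R^Y-R|\le c\sqrt\delta$ on $\mathcal F$.

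We have $|\mathbb E[U_aU_a']-\|Y_a\|^2|\le\delta$, and the projection in step 1 at most doubles the error. So $\|\widehat C-\mathrm{Cov}(Y)\|_\infty\le c\delta$. For every triple, with $F=(f_i+sf_j)/2\in\mathcal F$, it follows that
$$\Big|\widehat R(i,j,s)-R^Y(F)+\tfrac14\|f_i-sf_j\|^2\Big|\le c\delta.\tag{A.7}$$

*The algorithm does not stop early.* If $S\ne[K]$, then $\rho^Y\ge1/L-c\sqrt\delta$, and this maximum is attained at some $a\notin S$. The pure variables of $a$ are unused. They are eligible by Lemma 8. By (A.7), they give a triple with $\widehat R\ge\rho^Y-c\delta>3/(4L)$.

*An accepted pair is close to a new factor.* Let $F$ correspond to an accepted triple. Then
$$R^Y(F)\ge\rho^Y-c\delta,\qquad R(F)\ge0.7/L.\tag{A.8}$$
The first inequality follows from maximality when $S\ne[K]$. When $S=[K]$ it follows from the stopping threshold, since then $\rho^Y\le1/(2L)+\delta$.

Hence $R(F)\ge\rho-\zeta$. Eligibility and Lemma 8 supply the other hypothesis of Lemma 9. So $x=\mathbb E\nabla F$ has $\eta:=1-\|x\|_\infty\le\eta_1$. Let $|x_a|=1-\eta$. If $a$ were in $S$, Lemma 7 would give $R(F)\le1/(2L)+\eta_1<0.6/L$, contrary to (A.8). Therefore $a\notin S$. In particular, the algorithm stops when $S=[K]$. Change the sign of $Z_a$ if necessary, so that $x_a>0$.

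*The error does not accumulate.* Let $\xi_l=Z_l-\beta_l^T\widetilde Y$ attain $R^Y(Z_l)$, for $l\in[K]$, and let $V=\mathrm{Cov}(\xi)$. Replacing $Y$ by $Z_S$ moves each $\xi_l$ by at most $\sqrt\delta$. So (A.2) gives $\mathrm{Var}(\xi_l\pm\xi_m)\ge1/(2L)$ for $l\ne m$, and also $\rho^Y\ge1/(4L)$. Hence $|V_{lm}|\le\rho^Y-1/(4L)$ for $l\ne m$, and
$$x^TVx\le\rho^Y-\frac{1-\|x\|_2^2}{4L}\le\rho^Y-\frac\eta{4L}.$$

Let $g=F-x^TZ$. It is orthogonal to linear functions, so $|\mathbb E[\xi_lg]|\le\sqrt\delta\,\|g\|$. By Lemma 7 and the choice of $\eta_1$, $\|g\|^2\le\|F-Z_a\|^2\le\eta/(16L)$. Using $\beta=\sum_lx_l\beta_l$, we get
$$R^Y(F)\le\mathbb E(x^T\xi+g)^2\le x^TVx+2\|g\|^2+\delta\le\rho^Y-\frac\eta{8L}+\delta.$$
With (A.8), this gives $\eta\le c\delta$, where $c$ is the same in every round.

Both $f_i$ and $sf_j$ therefore have mean derivative at least $1-2c\delta$ in direction $a$. By Lemma 7, their squared distances to $Z_a$ are at most $c\delta/\log(1/\delta)$, which is at most $\delta$ for small $\delta_0$. This closes the induction and proves (a). The first bound of Lemma 7 gives $\|\mathrm{Cov}(Y)-C\|_\infty\le c\delta$, which completes (b).

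*Part (c).* By (G1) and Lemma 7, $\|\widehat{\mathbb E}[X_jU]-CA_{j\cdot}\|_\infty\le c\delta$. Since $\|A_{j\cdot}\|_1\le1$, the vector $A_{j\cdot}$ is feasible when $c_2$ is large enough. So $\|\widehat A_{j\cdot}\|_1\le\|A_{j\cdot}\|_1$, and $\Delta=\widehat A_{j\cdot}-A_{j\cdot}$ satisfies
$$\|C\Delta\|_\infty\le c\delta,\qquad\|\Delta\|_1\le2\|A_{j\cdot}\|_0^{1/2}\|\Delta\|_2.$$
The first claim is immediate. The second follows from $\|\Delta\|_2^2\le L\|\Delta\|_1\|C\Delta\|_\infty$. ∎

### A.3. Proofs of the results from Section 4.2

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1]$. We construct an approximation with error $c\varepsilon$ that uses at most $e^{c/\varepsilon^2}$ multi-indices, each with $|\alpha|\le c/\varepsilon^2$ and $\|\alpha\|_0\le c/\varepsilon$. The theorem follows by taking $\varepsilon^2$ to be a large constant multiple of $1/d$. For bounded $d$ the zero polynomial suffices.

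Write $Z=W+N/\sqrt L$, with $N$ standard normal and $W\sim N(0,C-I/L)$ independent of it. Expand in the orthonormal Hermite basis of $N$:
$$\phi(W,N):=F(Z)=\sum_\alpha\phi_\alpha(W)h_\alpha(N),\qquad\mu(\alpha):=\mathbb E\phi_\alpha^2.$$
The function $\phi$ is nonexpansive in $N$. The measure $\mu$ has total mass at most $L$, and (G1) gives
$$\sum_\alpha|\alpha|\,\mu(\alpha)\le1.\tag{A.9}$$

*Step 1: few variables per monomial.* We show that
$$\mu\{\|\alpha\|_0>r\}\le c/r^2\qquad\text{for all }r>0.\tag{A.10}$$
Let $\psi$ be locally Lipschitz on $\mathbb R$, and let $\Phi$ be the standard normal distribution function. For independent standard normals $N_1,N_1'$,
$$\mathbb E|\psi(N_1)-\psi(N_1')|\le2\int|\psi'|\,\Phi(1-\Phi)\le c\,\mathbb E|\psi'(N_1)|.\tag{A.11}$$
Apply this to $\psi|\psi|$ and use $(x-y)^2\le2\big|x|x|-y|y|\big|$. This gives $\mathrm{Var}\,\psi\le c\,\mathbb E|\psi\psi'|$.

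Now let $\chi(W,N)$ be 4-Lipschitz in $N$ for the supremum norm, with Hermite coefficients $\chi_\alpha(W)$. Summing the last inequality over the coordinates of $N$ gives
$$\sum_\alpha\|\alpha\|_0\,\mathbb E\chi_\alpha^2\le c\,\mathbb E\big[|\chi|\,\|\nabla_N\chi\|_1\big]\le c\|\chi\|.\tag{A.12}$$

Let $Q_r$ be the averaging operator that resamples each coordinate of $N$ independently with probability $1-e^{-1/r}$. It multiplies $h_\alpha$ by $e^{-\|\alpha\|_0/r}$ and does not increase Lipschitz constants. So (A.12) applies to $\chi=(I-Q_r)^2\phi$. The norm $a(r)$ of this function satisfies
$$a(r)^2=\sum_\alpha\big(1-e^{-\|\alpha\|_0/r}\big)^4\mu(\alpha).$$

By (A.12), the terms with $\|\alpha\|_0>r/8$ contribute at most $c\,a(r)/r$. For $0\le x\le1/8$ we have $1-e^{-x}\le(1-e^{-8x})/4$. Hence the other terms contribute at most $a(r/8)^2/256$.

The number $M=\sup_{r>0}r\,a(r)$ is finite, because $\|\alpha\|_0\le K$. Multiplying the two bounds by $r^2$ gives $M^2\le cM+M^2/4$. So $M\le c$, and (A.10) follows.

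*Step 2: few supports.* Let $N'$ be an independent copy of $N$, and let $y=(W,N,N')$. For $\sigma\in\{\pm1\}^K$, let $N^\sigma_a$ equal $N_a$ if $\sigma_a=1$ and $N_a'$ otherwise. Define $g_y(\sigma)=\phi(W,N^\sigma)$.

For $s\subseteq[K]$, let $\pi_s(y)$ be the square of the Fourier–Walsh coefficient of $g_y$ at $s$, and let $\pi_s=\mathbb E\pi_s(y)$. For $k\ge1$,
$$h_k(N_a^\sigma)=\frac{h_k(N_a)+h_k(N_a')}2+\sigma_a\frac{h_k(N_a)-h_k(N_a')}2.$$
Both fractions have second moment $1/2$, and fractions of different degrees are orthogonal. Therefore
$$\pi_s=\sum_{\alpha:\ \mathrm{supp}\,\alpha\supseteq s}2^{-\|\alpha\|_0}\mu(\alpha).\tag{A.13}$$

We bound the mass of several sets of pairs $(s,y)$ under the measure $\pi_s(y)\,\mathbb P(dy)$. Put $r=\lceil1/\varepsilon\rceil$. Let $D_ag_y$ be half the change in $g_y$ when $\sigma_a$ is flipped, and let
$$J_y=\sum_a\big(\|D_ag_y\|_{L^1}+\|D_ag_y\|_{L^2}^2\big),$$
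with norms taken on the cube. By (A.11), (A.9) and (A.13), $\mathbb EJ_y\le c$.

- The pairs with $|s|>r$ have mass at most $c\varepsilon^2$, by (A.10) and (A.13).
- The pairs with $J_y>\varepsilon^{-4}$ have mass at most $(\mathbb EF^4)^{1/2}\,\mathbb P(J_y>\varepsilon^{-4})^{1/2}\le c\varepsilon^2$.

Now fix $y$ with $J_y\le\varepsilon^{-4}$. Put $\tau=8^{-r}\varepsilon^{18}$ and $\mathcal H_y=\{a:\|D_ag_y\|_{L^1}>\tau\}$. Bonami's inequality bounds the squared Fourier mass of a function $u$ in degrees at most $r$ by $2^r\|u\|_{L^{3/2}}^2$ (O'Donnell, 2014, Chapter 9). Together with Hölder's inequality, it gives
$$\sum_{|s|\le r,\ s\not\subseteq\mathcal H_y}\pi_s(y)\le2^r\sum_{a\notin\mathcal H_y}\|D_ag_y\|_{L^1}^{2/3}\|D_ag_y\|_{L^2}^{4/3}\le2^r\tau^{1/3}J_y\le\varepsilon^2.$$

The set $\mathcal H_y$ has at most $m=(1+8^r\varepsilon^{-22})^r\le e^{c/\varepsilon^2}$ subsets of size at most $r$. Put $\kappa=\varepsilon^2/m$. Combining these bounds,
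$$\sum_s\mathbb E\big[\pi_s(y)1\{\pi_s(y)\le\kappa\}\big]\le c\varepsilon^2.\tag{A.14}$$

It remains to remove the dependence on $y$. Write $W$ as a linear image of a standard normal vector, and apply (G3) to each Fourier–Walsh coefficient. By Parseval's identity, the expected squared gradients sum to $\mathbb E[\nabla F^TC\nabla F]\le L$. Since $x\log(x/x_0)\ge-x_0$, we obtain
$$\sum_s\mathbb E\big[\pi_s(y)\log_+(\pi_s(y)/\pi_s)\big]\le3L.$$

Let $\mathcal S=\{s:\pi_s>\kappa e^{-1/\varepsilon^2}\}$, so that $|\mathcal S|\le e^{c/\varepsilon^2}$. If $s\notin\mathcal S$ and $\pi_s(y)>\kappa$, the logarithm exceeds $\varepsilon^{-2}$. Such pairs have mass at most $3L\varepsilon^2$. With (A.14), this gives $\sum_{s\notin\mathcal S}\pi_s\le c\varepsilon^2$.

Suppose that $\mathrm{supp}\,\alpha$ is not a union of two members of $\mathcal S$. Then for each of its subsets, either the subset or its complement in $\mathrm{supp}\,\alpha$ lies outside $\mathcal S$. By (A.13), such $\alpha$ have total $\mu$-mass at most $2\sum_{s\notin\mathcal S}\pi_s$.

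Let $\mathcal B_0$ consist of the $\alpha$ with $|\alpha|\le\varepsilon^{-2}$ and $\|\alpha\|_0\le r$ whose support is a union of two members of $\mathcal S$. By the above, (A.9) and (A.10), $\mu(\mathcal B_0^c)\le c\varepsilon^2$.

Each support carries at most $2^{1/\varepsilon^2}$ elements of $\mathcal B_0$. Each element dominates at most $2^{1/\varepsilon^2}$ multi-indices coordinatewise. So the downward closure $\mathcal B_1$ of $\mathcal B_0$ has at most $e^{c/\varepsilon^2}$ elements.

*Step 3: removing $W$.* Let $\ell=\lceil L^2\rceil$, and write $Z=Z^{(1)}+\dots+Z^{(\ell)}$ with independent $N(0,C/\ell)$ summands. Let $\mathcal P=\mathrm{span}\{z^\beta:\beta\in\mathcal B_1\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal P$ in the variable $Z^{(k)}$, with the other summands held fixed.

Since $C/\ell\preceq I/L$, we may write $N/\sqrt L=Z^{(1)}+W'$ with $W'$ an independent Gaussian vector. Then $W+W'$ is independent of $Z^{(1)}$ and has the law of $Z^{(2)}+\dots+Z^{(\ell)}$. For fixed $(W,W')$, the function $\sum_{\alpha\in\mathcal B_0}\phi_\alpha(W)h_\alpha(N)$ of $Z^{(1)}$ lies in $\mathcal P$. Hence $\|F-\Pi_1F\|\le c\varepsilon$.

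By symmetry the same bound holds for every $\Pi_k$. Therefore
$$\|F-\Pi_1\cdots\Pi_\ell F\|\le c\varepsilon.$$

Because $\mathcal B_1$ is downward closed, $\mathcal P$ is also spanned by the Wick monomials indexed by $\mathcal B_1$. So $\Pi_1\cdots\Pi_\ell F$ is a combination of products $\prod_k{:}(Z^{(k)})^{\beta_k}{:}$ with $\beta_k\in\mathcal B_1$. By (G4), conditioning such a product on $Z$ gives $\ell^{-|\alpha|}\,{:}Z^\alpha{:}$, where $\alpha=\sum_k\beta_k$.

Conditioning on $Z$ fixes $F$ and does not increase the error. The $\ell$-fold sum $\mathcal B=\mathcal B_1+\dots+\mathcal B_1$ therefore has the required properties. ∎

**Proof of Theorem 4.** Let $c_5$ be the constant of Theorem 3. Project $f_j$ on the span given there, dropping $\alpha=0$ because $f_j$ is centered. The projection has squared norm at most $L$. By (A.1), its coefficients satisfy
$$\|b\|_1^2\le e^d(eL)^dL\le(eL)^{2d}.$$
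So some $b$ that is feasible in (3.4) has $\|f_j-\sum b_\alpha H_\alpha\|^2\le c_5/d$.

By Theorem 2, $|\omega^T(\widehat C-C)\omega'|\le cd^2\delta\le1$ for all the directions in (3.2). Let $\Psi$ be the Gram matrix of $(H_\alpha)_{\alpha\in\mathcal A}$. By (3.2) and (G4), $\|\widehat\Psi-\Psi\|_\infty\le e^{cd}\delta$.

For complex $t$ with $|t|=1$, the generating function (1.2) at $t\omega$ has $L^2$ norm at most $e^{Ld/2}$. Replacing $C$ by $\widehat C$ multiplies it by $1+O(d^2\delta)$. Cauchy's formula and (3.2) give $\|\widehat H_\alpha-H_\alpha\|\le e^{cd}\delta$.

Lemma 8 applies by Theorem 2(b). Uniformly over feasible $b$, both
$$\Big|b^T\widehat\Psi b-2b^T\widehat\theta^{\,j}+\|f_j\|^2-\Big\|f_j-\sum b_\alpha H_\alpha\Big\|^2\Big|\quad\text{and}\quad\Big\|\sum b_\alpha(\widehat H_\alpha-H_\alpha)\Big\|\tag{A.15}$$
are therefore at most $e^{cd}\delta^\gamma$. For small $c_1$ and $\delta_0$, this is at most $\delta^{\gamma/2}\le1/d$. Hence $\|f_j-\sum\widehat b_\alpha H_\alpha\|^2\le(c_5+2)/d$, and $\|\widehat f_j-f_j\|^2\le c/d$. ∎

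**Proof of Theorem 5.** Take $C=I$, and let the first $2K$ variables be pure, two per factor, with standard normal noise. Put $m=p-2K\ge16$ and $\lambda^2=3\log(16n/\log m)\ge3$.

Under $\mathbb P_0$, every variable $l>2K$ has link zero and noise $N_l+\lambda^{-1}\sin\Theta_l$. Here the $N_l$ are standard normal, the $\Theta_l$ are uniform on $[0,2\pi]$, and all are independent. For $j>2K$, obtain $\mathbb P_j$ by replacing $\Theta_j$ with $\lambda Z_1$. Variable $j$ then has link $\lambda^{-1}\sin(\lambda z_1)$ and noise $N_j$. All these models lie in $\mathcal M_K$.

Given the pure variables, $Z_1$ is normal with variance $1/3$. By Parseval's identity, the $\chi^2$ divergence of the conditional law of $\lambda Z_1$ modulo $2\pi$ from the uniform law is
$$2\sum_{k\ge1}e^{-k^2\lambda^2/3}\le4e^{-\lambda^2/3}.$$
By data processing, $n\,\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log m)/4$. By Fano's inequality, every estimator of the index $j$ fails with probability at least $1-1/4-\log2/\log m\ge1/2$ under some $\mathbb P_j$.

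Under $\mathbb P_j$,
$$\|f_j\|^2=\frac{1-e^{-2\lambda^2}}{2\lambda^2}\ge\frac1{4\lambda^2},$$
and the other links beyond $2K$ vanish. The law of $Z$ is invariant under signed permutations. So if $\mathcal L(\widetilde f,f)<1/(16\lambda^2)$, then $j$ is the unique maximizer of $\|\widetilde f_l\|$ over $l>2K$.

Finally, $16n/\log m\le32n/\log p\le32\delta^{-4}$. Hence $1/(16\lambda^2)\ge c_4/\log(1/\delta)$. ∎

### A.4. Proof of the result from Section 4.3

**Proof of Theorem 6.** Let $r_j$ be the minimum of $\|f_j-\sum b_\alpha H_\alpha\|^2$ over the feasible set of (3.4). Let $r_{ja}$ be the minimum under the extra constraint of Section 3.4. By (A.15), $\widehat m_{ja}-\widehat m_j$ is within $2/d$ of $r_{ja}-r_j$. Also, $0\le r_j\le c_5/d$. Set $c_3=c_5+2$.

Suppose that $j\notin G_a$. Then $f_j$ is a nonexpansive function of $(Z_b)_{b\ne a}$. Theorem 3 applied to that vector gives $r_{ja}\le c_5/d$, as in the proof of Theorem 4. Hence $j\notin\widehat G_a$.

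If $\alpha_a=0$, then $H_\alpha$ does not involve $z_a$. So $r_{ja}\ge v_{ja}$ for every $j$. If $v_{ja}>2c_3/d$, it follows that $\widehat m_{ja}-\widehat m_j>c_3/d$. This proves (a).

For (b), use the models $\mathbb P_j$ from the proof of Theorem 5. There $v_{j1}\ge1/(4\lambda^2)>c_4/\log(1/\delta)$. If the inclusions hold, then $j$ is the only index beyond $2K$ in the union of the estimated clusters. The same application of Fano's inequality completes the proof. ∎
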